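# Data Augmentation: A Vector Balancing Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation exploits a symmetry group by training on transformed copies of the samples, and its cost grows with the number of copies. *How few copies give the accuracy of augmenting by the whole group?* For projection estimators on an $r$-dimensional space with $r_{\rm inv}$ invariant dimensions, Tahmasebi, Weber and Jegelka (2026) showed that $m$ random copies of each of $n$ samples give risk of order $r_{\rm inv}/n+r/(nm)$. We show that the second term can be squared. We draw two random candidates for each copy and keep one of them, leaving the estimator unchanged. For bounded labels and a kernel diagonal of order $r$, the risk becomes $O(r_{\rm inv}/n+(r/nm)^2)$. Without these conditions, our bound is never worse than the earlier one. A matching lower bound holds for every way of choosing the copies. The optimal number of copies is therefore $\max\{1,r/\sqrt{n\,r_{\rm inv}}\}$ in place of $r/r_{\rm inv}$. For large $n$, one copy per sample and a reusable list of $O(\log r)$ transformations suffice. Under a leverage condition, we also show that sample-dependent weights on a short random list reproduce the fully augmented estimator exactly.

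**Keywords:** data augmentation, invariance, sample complexity, vector balancing, two choices

## 1 Introduction

When a learning problem has a known symmetry, each sample can be replaced by transformed copies of itself. Using every transformation removes all non-invariant noise from a projection estimator, but the group is often too large for this.

Tahmasebi, Weber and Jegelka (2026), henceforth TWJ, analyzed the natural substitute: draw $m$ random group elements and apply them to all $n$ samples. Their main result, Theorem 4.1 of that paper, gives a risk of order
$$\frac{r_{\rm inv}}n+\frac r{nm}.$$
The first term is the risk of full augmentation. The bound is tight for their scheme, which therefore needs $m\asymp r/r_{\rm inv}$ copies per sample however large $n$ is.

In that scheme, the non-invariant contributions of different samples cancel only by chance. We ask: *how much is gained by choosing the copies so that these contributions cancel by design?* We determine the answer up to constants.

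### 1.1 Our Contributions

**A quadratically smaller augmentation error.** Theorem 4.1 replaces $r/(nm)$ by $(r/nm)^2$ in the bounded case. The selection rule uses only uniform samples from the group and evaluations of the estimator's kernel. It needs no description of the invariant subspace. Theorem 4.3 gives a one-pass version that loses one logarithm.

**Optimality among all rules.** Theorem 4.2 shows that no choice of copies has a better worst-case rate. It also shows that a rule must look at the labels to improve on $r/(nm)$ in regression.

**A reusable list of logarithmic size.** By Theorem 4.4, the one-copy guarantee holds with any fixed list of transformations that has a spectral gap. A random list of size $O(\log r)$ works for all invariant targets at once. The reusable sets of TWJ have size $(r/r_{\rm inv})\log\min\{r,|G|\}$.

**Exact invariance from partial augmentation.** Theorem 4.5 reweights the dataset of TWJ so that the fitted function equals the fully augmented one. In well-conditioned problems this takes $1+r/n$ transformations, up to logarithms.

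> *Samples can cancel one another's asymmetry, so larger datasets need fewer copies of each sample.*

## 2 Related Work

**Theory of data augmentation.** Chen et al. (2020) interpret augmentation as variance reduction by orbit averaging. Tahmasebi and Weber (2026a) separate approximate from exact averaging. Tahmasebi and Weber (2026b) carry the random-subset analysis over to optimization. For least squares, Klintebäck et al. (2026) compare random augmentation with exact quadrature on the group. In the last three works one set of transformations is applied to all samples, and random sets give Monte Carlo rates. Choosing among random augmentations with the current model is an established heuristic, for example in MaxUp (Gong et al., 2021).

**Vector balancing.** Rounding through linear dependencies goes back to Beck and Fiala (1981) and Bárány and Grinberg (1981). The closest geometric result is due to Ambrus and Bozzai (2023). Given subsets of the unit ball of $\mathbb R^q$ whose convex hulls have a sum containing zero, they select one vector from each so that the total has norm at most $\sqrt q$. Applied to entire group orbits, this already yields the existence of a good augmentation in the bounded case. We have only two random points of each orbit, so the convex hull hypothesis can fail. Our main technical result, Lemma B.2, shows that it fails by only $O(\sqrt q)$.

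**Thinning and two choices.** Kernel thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025) approximates the average of its candidates, and so inherits their sampling error. Our selection must cancel that error. In this respect it is closer to two-choice allocation (Azar et al., 1999) and to online thinning on the cube (Dwivedi et al., 2019; Ezeunala et al., 2026). Our one-pass rule adapts the self-balancing walk of Alweiss et al. (2021).

**Positive quadrature on random nodes.** Migliorati and Nobile (2018), Hayakawa (2026) and Neumayer et al. (2026) construct positive weights on independent nodes. In Theorem 4.5 the nodes are dependent, and the weights of each sample must sum to one.

## 3 Problem Statement

### 3.1 Symmetries and Function Spaces

A compact, possibly finite, group $G$ acts on a probability space $(\mathcal X,\mu)$ and preserves $\mu$. Let $\mathcal F\subset L^2(\mu)$ be an $r$-dimensional space of real functions on which $(T_gf)(x)=f(g^{-1}x)$ defines a continuous orthogonal representation. The Haar average $\Pi_G=\mathbb E_gT_g$ projects onto the invariant subspace $\mathcal F^G$, of dimension $r_{\rm inv}$. Put
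$$Q=\mathrm{Id}-\Pi_G,\qquad \mathcal F_0=Q\mathcal F,\qquad q=r-r_{\rm inv},$$
and assume $q\ge1$. For an orthonormal basis $(\phi_l)$ of $\mathcal F$, let $K(x,x')=\sum_l\phi_l(x)\phi_l(x')$ and $K_x=K(x,\cdot)$. Then $\langle f,K_x\rangle=f(x)$ and $K_{gx}=T_gK_x$.

### 3.2 Learning Tasks

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, and the target $f^\star$ is bounded.

- In **density estimation**, $x$ has density $f^\star$ and $y=1$. Put $B=\|f^\star\|_\infty$.
- In **regression**, $x\sim\mu$ and $y=f^\star(x)+\varepsilon$, with independent centered noise of variance $\sigma^2$. Put $B=\|f^\star\|_\infty^2+\sigma^2$.

In both cases $\mathbb E[y^2f(x)^2]\le B\|f\|^2$. As in TWJ, the risk is $\mathcal R(\widehat f)=\mathbb E\|\widehat f-\Pi_{\mathcal F^G}f^\star\|^2$.

The non-invariant contribution of a sample and its squared norm are
$$z=y\,QK_x,\qquad Z=\|z\|^2\le y^2K(x,x).$$
We always have $\mathbb EZ\le Bq$. By the *bounded case* we mean $B=O(1)$, $|y|=O(1)$ and $K(x,x)=O(r)$. For example, $K(x,x)=r$ for spherical polynomials, trigonometric polynomials and histograms with equal cells.

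### 3.3 Data Augmentation

An augmentation with $m$ copies selects $g_{ij}\in G$ for $i\le n$ and $j\le m$. The ordinary projection estimator is then trained on the $N=nm$ unweighted pairs $(g_{ij}x_i,y_i)$:
$$\widehat f=\frac1N\sum_{i,j}y_iK_{g_{ij}x_i}.$$
Full augmentation gives $\widehat f_G=\frac1n\sum_iy_i\Pi_GK_{x_i}$. Every choice of copies satisfies $\Pi_G\widehat f=\widehat f_G$. Writing $\Delta=\|\widehat f-\widehat f_G\|^2=\|Q\widehat f\|^2$, we therefore have
$$\mathcal R(\widehat f)=\mathcal R(\widehat f_G)+\mathbb E\Delta,\qquad \mathcal R(\widehat f_G)\le\frac{B\,r_{\rm inv}}n. \tag{1}$$
The inequality holds because each of the $r_{\rm inv}$ coefficients of $\widehat f_G$ is unbiased with variance at most $B/n$.

### 3.4 Balanced Augmentation

Index the copies by $t=1,\dots,N$, and let $(x_t,y_t)$ be the sample to which copy $t$ belongs. Each copy has two candidates $x_t^+,x_t^-$ in the orbit of $x_t$. Unless stated otherwise, $x_t^\pm=g_t^\pm x_t$ with independent Haar elements $g_t^\pm$. Define
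$$u_t=\tfrac{y_t}2Q(K_{x_t^+}+K_{x_t^-}),\qquad v_t=\tfrac{y_t}2(K_{x_t^+}-K_{x_t^-}).$$
Both lie in $\mathcal F_0$, and $\|u_t\|^2+\|v_t\|^2=Z_t$. For $a\in[-1,1]^N$ let
$$F_a=\sum_ty_t\Big(\tfrac{1+a_t}2K_{x_t^+}+\tfrac{1-a_t}2K_{x_t^-}\Big)=N\widehat f_G+\sum_t(u_t+a_tv_t). \tag{2}$$

The **balancing rule** has three steps.

1. Minimize $\|F_a\|^2$ over $a\in[-1,1]^N$.
2. While the vectors $v_t$ with $|a_t|<1$ are linearly dependent, move $a$ along a dependency until another coordinate reaches $\pm1$.
3. Independently for each $t$, keep $x_t^+$ with probability $(1+a_t)/2$, and keep $x_t^-$ otherwise.

Step 1 is a convex quadratic program and Step 2 is linear algebra. Both use only the labels and the kernel matrix of the candidates. The estimator supplies this matrix as a black box, since training it on the single pair $(x,1)$ returns $K_x$.

## 4 Main Results

Our first theorem needs no boundedness condition on the labels or the kernel, and the target need not be invariant.

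**Theorem 4.1 (Balanced augmentation for projection estimators).** *Let $C_0=1500$. For all $n,m\ge1$, the balancing rule satisfies*
$$\mathbb E\Delta\le\inf_{\tau\ge0}\left\{\frac{C_0\,q\tau}{(nm)^2}+\frac{\mathbb E[Z\,\mathbf 1\{Z>\tau\}]}{nm}\right\}. \tag{3}$$
*In particular, if $Z\le L$ almost surely, then*
$$\mathcal R(\widehat f)\le\frac{B\,r_{\rm inv}}n+\min\left\{\frac{Bq}{nm},\ \frac{C_0\,qL}{(nm)^2}\right\}.$$
*In the bounded case this is $O\big(r_{\rm inv}/n+\min\{r/(nm),\,r^2/(nm)^2\}\big)$.*

Taking $\tau=0$ recovers the rate of TWJ. Taking $\tau=\sqrt N$ shows that $\mathbb E\Delta=o(1/N)$ for every fixed problem. Thus one copy per sample gives the risk of full augmentation up to $o(1/n)$. If $B=O(1)$, $K(x,x)=O(r)$ and the noise is Gaussian, a threshold $\tau\asymp r\log(e+N/r)$ gives $\mathbb E\Delta\lesssim(r/N)^2\log(e+N/r)$.

**Proof sketch.** By (2), Step 1 computes the distance from $\sum_tu_t$ to the zonotope $\sum_t[-v_t,v_t]$. We split the copies into two random halves and let each half cancel the other. Independence allows us to replace the vector to be cancelled by a Gaussian vector. We represent it by least-squares coefficients and clip them to $[-1,1]$. On average only $O(q)$ coefficients are clipped, and the Gaussian Poincaré inequality turns this count into a bound on the squared error. The full proof is in Appendix B.

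The rate cannot be improved, even with access to the whole group and unlimited computation.

**Theorem 4.2 (Optimality).** *Let $r=b\,r_{\rm inv}$ with integers $b\ge2$ and $r_{\rm inv}\ge1$. There are $\mathcal X,G,\mathcal F$ with these dimensions and $K(x,x)=r$ such that the following hold for all $n,m\ge1$.*

1. *For every augmentation rule, even one that knows $f^\star$, some regression problem with an invariant target and labels in $\{0,1\}$ has*
$$\mathcal R(\widehat f)\ge c\left(\frac{r_{\rm inv}}n+\min\Big\{\frac r{nm},\frac{r^2}{(nm)^2}\Big\}\right),$$
*where $c>0$ is absolute. For even $r_{\rm inv}$, the same holds for some invariant density bounded by $2$.*
2. *If the rule does not use the labels, one of these regression problems has $\mathcal R(\widehat f)\ge r/(4nm)$.*
3. *For every rule, the supremum of $\mathcal R(\widehat f)$ over invariant regression problems with $B\le1$ is at least $r/(nm)$.*

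Part 3 shows that the dependence of (3) on the tail of $Z$ cannot be replaced by a variance bound.

Solving the quadratic program can cost more than fitting the estimator. The next rule needs only two predictions and one update per copy.

**Theorem 4.3 (One-pass balancing).** *Assume $Z\le L$, with $L>0$, and put $\lambda=54L\log(2N)$. Let $W_{t-1}$ be the sum of $yK_x$ over the pairs $(x,y)$ kept before time $t$, and let*
$$d_t=\tfrac{y_t}2\big(W_{t-1}(x_t^+)-W_{t-1}(x_t^-)\big).$$
*Keep $x_t^+$ with probability $\frac12(1-\operatorname{clip}(d_t/\lambda))$ and $x_t^-$ otherwise, where $\operatorname{clip}$ truncates to $[-1,1]$. Then*
$$\mathbb E\Delta\le\frac{500\,qL\log(2nm)}{(nm)^2}.$$

So far each copy has used fresh group elements. We now turn to a fixed list. Say that a finite multiset $S\subseteq G$ has *gap* $\gamma\in(0,1]$ if
$$\frac1{|S|}\sum_{s\in S}\|f-T_sf\|^2\ge2\gamma\|f\|^2\qquad\text{for all }f\in\mathcal F_0.$$

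**Theorem 4.4 (Reusable balanced augmentation).** *Let $S$ have gap $\gamma$, and let $m=1$. Run the balancing rule with candidates $x_i$ and $s_ix_i$, where the $s_i$ are independent and uniform in $S$. For every invariant target, (3) holds with $C_0$ replaced by $4C_0/\gamma^2$. A list of at least $16\log(q/\delta)$ independent Haar elements has gap $1/2$ with probability at least $1-\delta$.*

Finally, we consider exact invariance. Let $f^\star$ be invariant. Put $\Sigma=\mathbb E[zz^\top]$, assumed nonzero, and $\zeta=\Sigma^{-1/2}z$, with the inverse taken on the range of $\Sigma$. Define the leverage of a point and the leverage of an orbit by
$$L_*=\operatorname{ess\,sup}\|\zeta\|^2,\qquad \Lambda=\operatorname{ess\,sup}\big\|\mathbb E_g(T_g\zeta)(T_g\zeta)^\top\big\|_{\rm op}.$$
They satisfy $1\le\Lambda\le L_*$. For a transitive action with $|y|=1$, we have $\Lambda=1$ and $L_*=q$. For the histogram model of Appendix C with fair labels, $\Lambda=2r_{\rm inv}$ and $L_*=2q$.

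**Theorem 4.5 (Exact invariance from a shared random set).** *There is an absolute constant $C$ with the following property. Let $f^\star$ be invariant, and let $s_1,\dots,s_k$ be independent Haar elements, with $k$ even. Let $0<\delta\le1/2$ and $\ell=\log(rnk/\delta)$. Suppose that*
$$n\ge C\Lambda\ell,\qquad k\ge C\max\{\log(r/\delta),\ L_*\ell^2/n\}.$$
*Then, with probability at least $1-\delta$ over the data and the $s_j$, the following hold.*

1. *There are weights $p_{ij}\in[0,2/k]$ with $\sum_jp_{ij}=1$ for each $i$ and*
$$\frac1n\sum_{i,j}p_{ij}\,y_iK_{s_jx_i}=\widehat f_G.$$
2. *If $Z\le L$, then for every $m$ there is an unweighted augmentation using only $s_1,\dots,s_k$ with $\Delta\le qL/(nm)^2$. For $m\le k/2$, it uses each pair $(i,j)$ at most once.*

The weights can be found by minimizing the norm of the weighted estimator, since its invariant part is fixed. Part 2 says that the improved rate is attained by deleting points from the augmented dataset of TWJ.

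**Remark 4.6.** TWJ prove that, when $\mathcal F$ contains every irreducible representation of a finite group, averaging over a strict subset cannot symmetrize all of $\mathcal F$. Theorem 4.5 is consistent with this, because its weights depend on the sample and symmetrize only the fitted function.

**Remark 4.7.** The condition on $k$ is sharp up to the factor $\ell^2$. Let $G=\mathbb Z_2^d$ act on itself, let $\mathcal F$ contain all functions, and estimate the uniform density. Then $\widehat f_G\equiv1$, so the copies must cover $\mathcal X$, which forces $nk\ge r$. If $k\le d=\log_2r$, some nontrivial character $\chi$ is constant on $s_1,\dots,s_k$. For any weights its coefficient is $\pm\frac1n\sum_i\chi(x_i)$, which is nonzero when $n$ is odd.

## 5 Interpreting the Regimes of Balanced Augmentation

Consider the bounded case with $n\ge r_{\rm inv}\ge1$ and $r\ge2r_{\rm inv}$. Theorems 4.1 and 4.2 give three regimes, determined by the total number $N=nm$ of training points.

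| Training set size | Optimal worst-case risk | Random augmentation |
|---|---|---|
| $N\le r$ | $r/N$ | $r/N$ |
| $r\le N\le r\sqrt{n/r_{\rm inv}}$ | $(r/N)^2$ | $r/N$ |
| $N\ge r\sqrt{n/r_{\rm inv}}$ | $r_{\rm inv}/n$ | $r_{\rm inv}/n+r/N$ |

The number of copies needed to match full augmentation is thus
$$m_{\rm stat}\asymp\max\Big\{1,\frac r{\sqrt{n\,r_{\rm inv}}}\Big\}.$$
This is smaller than $r/r_{\rm inv}$ by the factor $\sqrt{n/r_{\rm inv}}$ until it reaches one. Once $n\ge r^2/r_{\rm inv}$, the dataset need not be enlarged at all. By Theorem 4.4, it is then enough to move some samples by one of $O(\log r)$ fixed transformations.

## 6 Balanced Augmentation on the Sphere

Let $G=\mathrm{SO}(p+1)$ rotate the first $p+1$ coordinates of $\mathbb S^{d-1}$, where $1\le p\le d-2$, and put $d'=d-1-p$. Let $\mathcal F$ be the spherical polynomials of degree at most $\kappa$, so that $K(x,x)=r$. Its invariant elements are the polynomials in the last $d'$ coordinates. For fixed $d$, this gives $r\asymp\kappa^{d'+p}$ and $r_{\rm inv}\asymp\kappa^{d'}$.

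Suppose that the labels are bounded and that $f^\star$ is invariant with Sobolev smoothness $\alpha$. Adding the truncation bias to Theorem 4.1 gives
$$\mathbb E\|\widehat f-f^\star\|^2\lesssim\kappa^{-2\alpha}+\frac{\kappa^{d'}}n+\frac{\kappa^{2(d'+p)}}{(nm)^2}.$$
With $\kappa\asymp n^{1/(2\alpha+d')}$, the invariant rate $n^{-2\alpha/(2\alpha+d')}$ of Tahmasebi and Jegelka (2023) is reached with
$$m=\big\lceil n^{(p-\alpha)/(2\alpha+d')}\big\rceil$$
copies. The bound of TWJ requires $m\gtrsim n^{p/(2\alpha+d')}$.

One copy therefore suffices whenever the smoothness is at least the orbit dimension. For axially symmetric functions on $\mathbb S^2$ with $\alpha=1$, the rate $n^{-2/3}$ is attained with $n$ training points instead of $n^{4/3}$.

## 7 Conclusion

For projection estimators in the bounded case, the optimal worst-case risk with $m$ copies per sample is $r_{\rm inv}/n+\min\{r/(nm),(r/nm)^2\}$, and two random candidates per copy attain it. The gain over random augmentation comes from cancellation between samples. Our proofs use the linearity of the estimator, and we make no claim for nonlinear learners. We also leave open whether the logarithms in Theorems 4.3 and 4.5 can be reduced.

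## References

- R. Ahlswede and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48.
- N. Alon and Y. Roichman (1994). Random Cayley graphs and expanders. *Random Struct. Algorithms* 5.
- R. Alweiss, Y. P. Liu and M. Sawhney (2021). Discrepancy minimization via a self-balancing walk. *STOC*.
- G. Ambrus and R. Bozzai (2023). Colorful vector balancing. arXiv:2302.10865.
- Y. Azar, A. Broder, A. Karlin and E. Upfal (1999). Balanced allocations. *SIAM J. Comput.* 29.
- I. Bárány and V. Grinberg (1981). On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41.
- J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey (2025). Low-rank thinning. *ICML*.
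- S. Chen, E. Dobriban and J. H. Lee (2020). A group-theoretic framework for data augmentation. *JMLR* 21.
- R. Dwivedi, O. Feldheim, O. Gurel-Gurevich and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields* 174.
- R. Dwivedi and L. Mackey (2024). Kernel thinning. *JMLR* 25.
- E. Ezeunala, A. V. Jha and H. Jiang (2026). Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921.
- C. Gong, T. Ren, M. Ye and Q. Liu (2021). MaxUp: Lightweight adversarial training with data augmentation improves neural network training. *CVPR*.
- S. Hayakawa (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
- H. Klintebäck, C. Ortner and L. Silberman (2026). The high cost of data augmentation for learning equivariant models. arXiv:2602.03118.
- G. Migliorati and F. Nobile (2018). Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761.
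- S. Neumayer, M. Schäfer and T. Ullrich (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
- A. Srinivasan (2001). Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- B. Tahmasebi and S. Jegelka (2023). The exact sample complexity gain from invariances for kernel regression. *NeurIPS*.
- B. Tahmasebi and M. Weber (2026a). Achieving approximate symmetry is exponentially easier than exact symmetry. *ICLR*.
- B. Tahmasebi and M. Weber (2026b). Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133.
- B. Tahmasebi, M. Weber and S. Jegelka (2026). Data augmentation: A Fourier analysis perspective. arXiv:2606.24418.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## A Preliminaries

We use the following standard facts. For the first three, see Boucheron et al. (2013). For the last two, see Tropp (2012), whose Theorem 1.1 implies (5) and (6).

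**Gaussian Poincaré inequality.** If $\omega$ is a standard Gaussian vector and $\Psi$ is a Lipschitz vector-valued map, then $\mathbb E\|\Psi(\omega)-\mathbb E\Psi(\omega)\|^2\le\mathbb E\|\nabla\Psi(\omega)\|_F^2$.

**Symmetrization.** Let $u_t$ be independent centered vectors and let $\Phi$ be convex. With independent random signs $\epsilon_t$ and standard Gaussians $\omega_t$,
$$\mathbb E\Phi\Big(\sum_t u_t\Big)\le\mathbb E\Phi\Big(2\sum_t\epsilon_tu_t\Big)\le\mathbb E\Phi\Big(\sqrt{2\pi}\sum_t\omega_tu_t\Big). \tag{4}$$
The second step is Jensen's inequality with $\mathbb E|\omega_t|=\sqrt{2/\pi}$.

**Bonami's inequality.** A polynomial $P$ of degree two in independent random signs satisfies $\|P\|_p\le(p-1)\|P\|_2$ for $p\ge2$.

**Golden–Thompson inequality.** Symmetric matrices satisfy $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.

**Matrix Chernoff bounds.** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. For $\nu,x>0$,
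$$\mathbb EX\preceq\nu\,\mathrm{Id}\ \Longrightarrow\ \mathbb P(\|X\|_{\rm op}>2\nu+Rx)\le de^{-x}, \tag{5}$$
$$\mathbb EX\succeq\nu\,\mathrm{Id}\ \Longrightarrow\ \mathbb P(\lambda_{\min}(X)<\nu/2)\le de^{-\nu/(8R)}. \tag{6}$$

## B Proof of Theorem 4.1

For vectors $v_t$ and an index set $J$, write $\mathcal Z_J=\{\sum_{t\in J}a_tv_t:|a_t|\le1\}$. This set is compact, convex and symmetric.

**Lemma B.1 (A Gaussian vector is close to the zonotope).** *Let $(v_t)_{t\in J}$ be fixed vectors in the unit ball of $\mathbb R^q$, and let $\xi\sim\mathcal N(0,\beta\sum_{t\in J}v_tv_t^\top)$ with $\beta>0$. Then $\mathbb E\operatorname{dist}(\xi,\mathcal Z_J)^2\le\beta^2q$.*

*Proof.* Let $M$ be the matrix with columns $v_t$, and let $P$ be the orthogonal projector onto its row space. Then $MP=M$ and $\operatorname{tr}P\le q$. Put $a=\sqrt\beta P\omega$, where $\omega$ is standard Gaussian. The vector $Ma$ has the law of $\xi$, and $M\operatorname{clip}(a)\in\mathcal Z_J$, where clipping is coordinatewise.

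The map $\Psi(\omega)=M(a-\operatorname{clip}(a))$ is Lipschitz and odd, so it has mean zero. Almost everywhere its Jacobian is $\sqrt\beta MDP$, where $D=\operatorname{diag}(\mathbf 1\{|a_t|>1\})$. The Poincaré and Chebyshev inequalities give
$$\mathbb E\|\Psi\|^2\le\beta\,\mathbb E\|MD\|_F^2\le\beta\sum_t\mathbb P(|a_t|>1)\le\beta\,\mathbb E\|a\|^2\le\beta^2q.\qquad\blacksquare$$

**Lemma B.2 (Two candidates suffice).** *Let $(u_t,v_t)_{t\le N}$ be independent random pairs of vectors in the unit ball of $\mathbb R^q$. The two members of a pair may be dependent. Suppose that $\mathbb Eu_t=0$ and $\mathbb Eu_tu_t^\top\preceq\Gamma\,\mathbb Ev_tv_t^\top$ for all $t$, where $\Gamma\ge1$. Then*
$$\mathbb E\min_{a\in[-1,1]^N}\Big\|\sum_t(u_t+a_tv_t)\Big\|^2\le1499\,\Gamma^2q.$$

*Proof.* **Step 1: Decouple.** Put each index in $I$ or in $J$ by an independent fair coin. The minimum equals $\operatorname{dist}(\sum_tu_t,\mathcal Z_I+\mathcal Z_J)^2$, and
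$$\operatorname{dist}\Big(\sum_tu_t,\mathcal Z_I+\mathcal Z_J\Big)\le\operatorname{dist}\Big(\sum_{t\in I}u_t,\mathcal Z_J\Big)+\operatorname{dist}\Big(\sum_{t\in J}u_t,\mathcal Z_I\Big).$$
The two terms on the right have the same law. The expected minimum is therefore at most $4\,\mathbb E\Phi(\sum_{t\in I}u_t)$, where $\Phi=\operatorname{dist}(\cdot,\mathcal Z_J)^2$.

**Step 2: Pass to a Gaussian vector.** Given $I$ and $(v_t)_{t\in J}$, the function $\Phi$ is fixed and convex, and the $u_t$ with $t\in I$ are independent and centered. By (4), we may replace their sum by $\xi=\sqrt{2\pi}\sum_{t\in I}\omega_tu_t$. Put
$$U=\sum_{t\in I}u_tu_t^\top,\qquad V=\sum_{t\in J}v_tv_t^\top,\qquad c=3\Gamma,$$
and let $R$ be the positive part of the symmetric matrix $U-cV$.

Condition on $I$ and on all the pairs. Then $\xi\sim\mathcal N(0,2\pi U)$ and $U\preceq cV+R$. Take independent $\xi_1\sim\mathcal N(0,2\pi cV)$ and $\xi_2\sim\mathcal N(0,2\pi R)$. Increasing a Gaussian covariance cannot decrease the mean of a convex function, so
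$$\mathbb E\Phi(\xi)\le\mathbb E\Phi(\xi_1+\xi_2)\le\mathbb E\Phi(\xi_1)+2\pi\operatorname{tr}R\le(2\pi c)^2q+2\pi\operatorname{tr}R.$$
For the middle inequality, compare $\xi_1+\xi_2$ with the point of $\mathcal Z_J$ nearest to $\xi_1$; the cross term has mean zero. The last inequality is Lemma B.1.

**Step 3: Bound the excess covariance.** We use the trace method of Ahlswede and Winter (2002), now averaging over the coins as well. Let $X_t=u_tu_t^\top/c$ for $t\in I$ and $X_t=-v_tv_t^\top$ for $t\in J$. These matrices are independent. Convexity of the exponential gives
$$\mathbb Ee^{X_t}\preceq\mathrm{Id}+\tfrac12(e^{1/c}-1)\,\mathbb Eu_tu_t^\top-\tfrac12(1-e^{-1})\,\mathbb Ev_tv_t^\top\preceq\mathrm{Id},$$
because $\Gamma(e^{1/(3\Gamma)}-1)\le e^{1/3}-1<1-e^{-1}$. Repeated use of Golden–Thompson gives $\mathbb E\operatorname{tr}e^{U/c-V}\le q$. Since $\max\{x,0\}\le e^x$, it follows that $\mathbb E\operatorname{tr}R\le cq$.

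The expected minimum is thus at most $4(36\pi^2+6\pi)\Gamma^2q\le1499\,\Gamma^2q$. $\blacksquare$

**Lemma B.3 (Error of the balancing rule).** *Suppose that the pairs $(u_t,v_t)$ of Section 3.4 are independent and that the numbers $Z_t$ are deterministic. Suppose also that $\mathbb Eu_t=0$ and $\mathbb Eu_tu_t^\top\preceq\Gamma\,\mathbb Ev_tv_t^\top$, where $\Gamma\ge1$. Then, for every $\tau\ge0$,*
$$N^2\,\mathbb E\Delta\le C_0\Gamma^2q\tau+\sum_{t:Z_t>\tau}Z_t.$$

*Proof.* By (2) and orthogonality, Step 1 of the rule minimizes $\|QF_a\|^2=\|\sum_t(u_t+a_tv_t)\|^2$. Call $t$ heavy if $Z_t>\tau$, and light otherwise.

To bound the minimum, set $a_t=0$ for heavy $t$, and choose the other coordinates to minimize the norm of the sum over light indices. The heavy sum is centered and independent of the light sum. Lemma B.2, rescaled by $\sqrt\tau$, shows that the minimizer satisfies
$$\mathbb E\|QF_a\|^2\le1499\,\Gamma^2q\tau+\sum_{t\text{ heavy}}\mathbb E\|u_t\|^2.$$
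For $\tau=0$ the light vectors vanish and the same bound holds.

Step 2 leaves $F_a$ unchanged. It ends with at most $q$ coordinates in $(-1,1)$, because all $v_t$ lie in $\mathcal F_0$. Step 3 replaces the $a_t$ by independent signs with means $a_t$. This increases the expected squared norm by
$$\mathbb E\sum_t(1-a_t^2)\|v_t\|^2\le q\tau+\sum_{t\text{ heavy}}\mathbb E\|v_t\|^2.$$
Add the two bounds and use $\|u_t\|^2+\|v_t\|^2=Z_t$. $\blacksquare$

*Proof of Theorem 4.1.* Condition on the data. The pairs $(u_t,v_t)$ are then independent. They are the half-sum and half-difference of $T_{g_t^+}z_t$ and $T_{g_t^-}z_t$, which are i.i.d. with mean $\Pi_Gz_t=0$. Hence $\mathbb Eu_t=0$ and $\mathbb Eu_tu_t^\top=\mathbb Ev_tv_t^\top$.

Apply Lemma B.3 with $\Gamma=1$ and average over the data to obtain (3). The risk bound follows from (1) and the choices $\tau=0$ and $\tau=L$. $\blacksquare$

## C Proof of Theorem 4.2

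Write $a=r_{\rm inv}$. Let $\mathcal X=\{1,\dots,a\}\times\mathbb Z_b$ with the uniform measure. The group $G=\mathbb Z_b$ shifts the second coordinate, and $\mathcal F$ contains all functions. Then $K(x,x')=r\mathbf 1\{x=x'\}$.

Let the labels be Bernoulli$(\theta)$ and independent of the inputs, so that $f^\star\equiv\theta$. For part 1, we bound the risk averaged over a uniform $\theta\in[0,1]$.

**Step 1: The invariant error.** Let $Y_o$ be the number of samples in orbit $o$ with label $1$. Given $\theta$, it is Binomial$(n,\theta/a)$, and $\widehat f_G=aY_o/n$ on that orbit. So $\mathcal R(\widehat f_G)=\theta(a-\theta)/n$, whose average is at least $a/(6n)$.

If $m>b/2$, then $r/N<2a/n$ and part 1 follows from (1). Assume from now on that $\eta:=m/b\le1/2$.

**Step 2: An integrality obstruction.** Let $c_x$ be the number of copies with label $1$ placed at $x$, so that $\widehat f(x)=rc_x/N$. On orbit $o$, these integers have mean $\eta Y_o$.

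Let $\rho(w)$ denote the distance from $w$ to $\mathbb Z$. An integer-valued variable with mean $w$ has variance at least $\rho(w)(1-\rho(w))\ge\rho(w)/2$. Every augmentation therefore satisfies
$$\Delta=\frac r{N^2}\sum_o\sum_{x\in o}(c_x-\eta Y_o)^2\ge\frac{rb}{2N^2}\sum_o\rho(\eta Y_o). \tag{7}$$

**Step 3: Average the obstruction.** Let $M\sim\text{Binomial}(n,1/a)$ be the number of samples in orbit $o$. Since $\theta$ is uniform, $Y_o$ is uniform on $\{0,\dots,M\}$ given $M$.

Put $h=\min\{\lceil M/2\rceil,\lfloor1/(2\eta)\rfloor\}$. Then $\frac14\min\{1,\eta M\}\le\eta h\le\frac12$. By the triangle inequality, $\rho(\eta j)+\rho(\eta(j+h))\ge\eta h$ for every $j$. Sum this over $j=0,\dots,M-h$, a range of at least $(M+1)/2$ values, to get
$$\mathbb E[\rho(\eta Y_o)\mid M]\ge\frac{\eta h}4\ge\frac1{16}\min\{1,\eta M\}.$$
Using $\min\{1,w\}\ge1-e^{-w}\ge\frac12\min\{1,w\}$ for $w\ge0$, we also have
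$$\mathbb E\min\{1,\eta M\}\ge1-\Big(1-\frac{1-e^{-\eta}}a\Big)^n\ge1-e^{-N/(2r)}\ge\frac14\min\Big\{1,\frac Nr\Big\}.$$
Now (7) gives $\mathbb E\Delta\ge\frac1{128}\min\{r^2/N^2,r/N\}$. Together with Step 1 and (1), this proves part 1 for regression.

**Step 4: Density estimation.** For even $a$, pair the orbits. Let $f^\star$ equal $2\theta$ on the first orbit of each pair and $2(1-\theta)$ on the second. The invariant error is $(a-\|f^\star\|^2)/n$, with average $(a-4/3)/n\ge a/(3n)$.

The number of samples in a pair of orbits is $M\sim\text{Binomial}(n,2/a)$. Given $M$, the count in either orbit is uniform on $\{0,\dots,M\}$. This $M$ is stochastically larger than before, so Steps 2 and 3 apply.

**Step 5: Parts 2 and 3.** Since $K\ge0$, any $m$ copies of a sample satisfy $\|\sum_jK_{g_{ij}x_i}\|^2\ge mr$.

For part 2, take $\theta=1/2$ and condition on the inputs and the transformations. The labels remain independent with variance $1/4$. The conditional variance of $\widehat f$ is therefore at least $nmr/(4N^2)=r/(4N)$.

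For part 3, multiply the Bernoulli labels by $\theta^{-1/2}$. Then $f^\star\equiv\sqrt\theta$ and $B=1$. With probability $n\theta(1-\theta)^{n-1}$ exactly one label is nonzero, and in that case $\|\widehat f-f^\star\|\ge\sqrt{mr/\theta}/N-\sqrt\theta$. Hence $\liminf_{\theta\to0}\mathcal R(\widehat f)\ge r/N$. $\blacksquare$

## D Proof of Theorem 4.3

Condition on the data, and let $\epsilon_t=\pm1$ record the choice at time $t$. The vectors $w_t=QW_t$ satisfy $w_t=w_{t-1}+u_t+\epsilon_tv_t$, and $d_t=\langle w_{t-1},v_t\rangle$.

**Step 1: An auxiliary walk.** Put $\eta_t=\epsilon_t+\operatorname{clip}(d_t/\lambda)$. Given the past and $(u_t,v_t)$, this variable is centered and lies in an interval of length two. Define $\widetilde w_0=0$ and
$$\widetilde w_t=(\mathrm{Id}-v_tv_t^\top/\lambda)\,\widetilde w_{t-1}+u_t+\eta_tv_t.$$
If $|\langle\widetilde w_{t-1},v_t\rangle|\le\lambda$ for all $t\le N$, then $\widetilde w_N=w_N$ by induction.

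**Step 2: Exponential moments.** We claim that
$$\mathbb Ee^{\langle h,\widetilde w_t\rangle}\le e^{9\lambda\|h\|^2/2}\qquad\text{whenever }\|h\|\le\frac1{2\sqrt L}. \tag{8}$$
This is clear for $t=0$. For the inductive step, put $\alpha=\langle h,u_t\rangle$ and $\beta=\langle h,v_t\rangle$, which both lie in $[-\frac12,\frac12]$. Since $\|v_t\|^2\le\lambda$, the vector $h'=(\mathrm{Id}-v_tv_t^\top/\lambda)h$ satisfies $\|h'\|^2\le\|h\|^2-\beta^2/\lambda$.

Hoeffding's lemma bounds the conditional mean of $e^{\eta_t\beta}$ by $e^{\beta^2/2}$. The pair $(u_t,v_t)$ is independent of $\widetilde w_{t-1}$, so the inductive hypothesis applies to $h'$. Hence
$$\mathbb Ee^{\langle h,\widetilde w_t\rangle}\le e^{9\lambda\|h\|^2/2}\;\mathbb Ee^{\alpha-4\beta^2}.$$
On the given range, $e^{\alpha-4\beta^2}\le e^\alpha(1-2\beta^2)\le1+\alpha+\alpha^2-\beta^2$. As in Appendix B, $\mathbb E\alpha=0$ and $\mathbb E\alpha^2=\mathbb E\beta^2$. This proves (8).

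**Step 3: Conclude.** Expanding (8) at $h=0$ in each of $q$ orthogonal directions gives $\mathbb E\|\widetilde w_N\|^2\le9\lambda q$. Conditioning on $v_t$ and taking $h=\pm v_t/(9L)$ gives
$$\mathbb P\big(|\langle\widetilde w_{t-1},v_t\rangle|>\lambda\big)\le2e^{-\lambda/(18L)}=\frac1{4N^3}.$$
So $w_N\ne\widetilde w_N$ with probability at most $1/(4N^2)$. Since $\|w_N\|^2\le N^2L$ always,
$$N^2\,\mathbb E\Delta=\mathbb E\|w_N\|^2\le9\lambda q+L/4\le500\,qL\log(2N).\qquad\blacksquare$$

## E Proof of Theorem 4.4

For an invariant target, $(gx,y)$ has the same law as $(x,y)$. We may therefore write $x_i=h_i\bar x_i$, where $(\bar x_i,y_i)$ follow the data law and the $h_i$ are independent Haar elements.

Condition on all $(\bar x_i,y_i)$. Then $Z_i$ is deterministic and $z_i$ is centered, and $A_i=\mathbb Ez_iz_i^\top$ commutes with every $T_g$. The pairs
$$u_i=\tfrac12(\mathrm{Id}+T_{s_i})z_i,\qquad v_i=\tfrac12(\mathrm{Id}-T_{s_i})z_i$$
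are independent and centered. They satisfy $\mathbb Eu_iu_i^\top+\mathbb Ev_iv_i^\top=A_i$. By commutation and the gap condition,
$$\mathbb Ev_iv_i^\top=\frac14A_i^{1/2}\Big(\frac1{|S|}\sum_{s\in S}(2\,\mathrm{Id}-T_s-T_s^\top)\Big)A_i^{1/2}\succeq\frac\gamma2A_i.$$
Lemma B.3 applies with $\Gamma=2/\gamma$, and averaging over the data proves the first claim.

The second claim is the usual Alon–Roichman (1994) estimate. For a Haar element $s$, the operator $2\,\mathrm{Id}-T_s-T_s^\top$ on $\mathcal F_0$ is positive semidefinite, with norm at most $4$ and mean $2\,\mathrm{Id}$. By (6), the list fails to have gap $1/2$ with probability at most $qe^{-|S|/16}$. $\blacksquare$

## F Proof of Theorem 4.5

By invariance, $\Sigma$ commutes with every $T_g$. We work on its range, which is a $G$-stable subspace of $\mathcal F_0$. There $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^\top=\mathrm{Id}$ and $\mathbb E_gT_g=0$. Write $S=(s_1,\dots,s_k)$, and put
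$$\delta_0=e^{-10\ell},\qquad M_i=\sum_{j\le k}(T_{s_j}\zeta_i)(T_{s_j}\zeta_i)^\top.$$

**Step 1: Split into four blocks.** For $j\le k/2$, define
$$u_{ij}=\tfrac12(T_{s_{2j-1}}+T_{s_{2j}})\zeta_i,\qquad D_j=\tfrac12(T_{s_{2j-1}}-T_{s_{2j}}),\qquad v_{ij}=D_j\zeta_i.$$
It suffices to find $a_{ij}\in[-1,1]$ with $\sum_{i,j}(u_{ij}+a_{ij}v_{ij})=0$. The weights $p_{i,2j-1}=(1+a_{ij})/k$ and $p_{i,2j}=(1-a_{ij})/k$ then satisfy part 1.

Split the indices $i$ into two nearly equal halves, and do the same for $j$. For large $C$, the halves have sizes at least $n/3$ and $k/6$, respectively. Fix one of the four blocks $I\times J$, and let $I^c\times J^c$ be the opposite block. Put
$$\xi=\sum_{I\times J}u_{ij},\qquad V=\sum_{I^c\times J^c}v_{ij}v_{ij}^\top.$$
The two blocks share no samples and no group elements, so $\xi$ is independent of the vectors in the opposite block. We will use those vectors to cancel $\xi$.

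**Step 2: A lower bound on $V$.** Let $V_i=\sum_{j\in J^c}v_{ij}v_{ij}^\top$, so that $V_i\preceq M_i\preceq kL_*\,\mathrm{Id}$. We have $\mathbb E[V_i\mid S]=\sum_{j\in J^c}D_jD_j^\top$. The summands have norm at most $1$ and mean $\mathrm{Id}/2$. By (6), $\mathbb E[V_i\mid S]\succeq(k/24)\,\mathrm{Id}$ except with probability $qe^{-k/96}$.

Put $R=2k\Lambda+11L_*\ell$ and $\chi_i=\mathbf 1\{\|M_i\|_{\rm op}\le R\}$. Applying (5) given $\zeta_i$ shows that $\mathbb P(\chi_i=0)\le\delta_0$. The conditional probability $\mathbb P(\chi_i=0\mid S)$ does not depend on $i$. By Markov's inequality, it is at most $1/(48L_*)$ except with probability $48L_*\delta_0\le48nk\delta_0$.

Fix $S$ outside these two exceptional events. The matrices $\chi_iV_i$ are then independent, have norm at most $R$, and have mean at least $(k/48)\,\mathrm{Id}$. The hypotheses give $R\le13nk/(C\ell)$. For large $C$, (6) therefore yields
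$$V\succeq\frac{nk}{288}\,\mathrm{Id} \tag{9}$$
except with a further probability $qe^{-nk/(1152R)}\le\delta_0$.

**Step 3: The size of $\xi$ in a fixed direction.** Fix a unit vector $h$. Put $b_{ij}=\langle h,T_{s_j}\zeta_i\rangle$ and
$$H=\sum_{i\le n}\sum_{j\le k}b_{ij}^2=\sum_{i\le n}h^\top M_ih.$$
For $x\ge\ell$, let $R_x=2k\Lambda+L_*x$. The scalar case of (5), given $\zeta_i$, shows that $h^\top M_ih>R_x$ with probability at most $e^{-x}$. Given $S$, the variables $\min\{h^\top M_ih,R_x\}$ are independent with means at most $k$. A second use of (5) gives
$$\mathbb P(H>2nk+xR_x)\le(n+1)e^{-x}\le e^{\ell-x}.$$
The hypotheses imply $2nk+xR_x\le5nk(x/\ell)^2$. So $\sqrt H$ is stochastically dominated by $\sqrt{5nk}\,(1+E/\ell)$, where $E$ is a standard exponential variable. With $p=10\ell$, this gives $\|\sqrt H\|_p\le11\sqrt{5nk}$.

Now $2\langle h,\xi\rangle$ is the sum of the $b_{ij}$ over a rectangle of indices. Its rows are independent and centered given $S$, and its columns are independent and centered given the data. Symmetrize the rows and then the columns using the first inequality in (4), and apply Bonami's inequality to the signs. The result is
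$$\|2\langle h,\xi\rangle\|_p\le4(p-1)\|\sqrt H\|_p.$$
By Markov's inequality, there is an absolute constant $C_1$ such that
$$\mathbb P\big(|\langle h,\xi\rangle|>C_1\ell\sqrt{nk}\big)\le\delta_0. \tag{10}$$

**Step 4: Cancel exactly.** Condition on the vectors of the opposite block, and suppose that (9) holds. On that block set $a_{ij}=-\langle V^{-1}v_{ij},\xi\rangle$, so that $\sum_{I^c\times J^c}a_{ij}v_{ij}=-\xi$.

The vectors $V^{-1}v_{ij}$ are now fixed, with norm at most $288\sqrt{L_*}/(nk)$. By independence, (10) and a union bound,
$$\max|a_{ij}|\le288\,C_1\ell\sqrt{L_*/(nk)}\le1$$
for large $C$, except with probability $nk\delta_0$.

Do this for all four blocks. Each coefficient is assigned exactly once, and the total sum is zero. The failure probability is at most $4(qe^{-k/96}+50nk\delta_0)$, which is at most $\delta$ for large $C$. This proves part 1.

**Step 5: Round the weights.** Consider the polytope of arrays $(c_{ij})_{i\le n,\,j\le k}$ satisfying
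$$\lfloor mp_{ij}\rfloor\le c_{ij}\le\lceil mp_{ij}\rceil,\qquad\sum_jc_{ij}=m,\qquad\sum_{i,j}c_{ij}T_{s_j}z_i=0.$$
It contains $(mp_{ij})$, so it has a vertex. Suppose the vertex has $F$ non-integer entries, lying in $F'$ rows. These entries are subject to at most $q+F'$ linear equations, so $F\le q+F'$.

We now use the dependent rounding of Srinivasan (2001). A row with a non-integer entry has at least two. Transfer mass between two such entries until one becomes an integer, choosing the direction at random so that the transfer has mean zero. The transfer ranges over an interval of length at most one, so its variance is at most $1/4$. Also $\|T_sz_i-T_{s'}z_i\|^2\le4L$. Each transfer therefore adds at most $L$ to $\mathbb E\|\sum_{i,j}c_{ij}T_{s_j}z_i\|^2$.

The last transfer in a row makes two entries integral, so at most $F-F'\le q$ transfers occur. Some outcome is thus an integer array with $\|\sum_{i,j}c_{ij}T_{s_j}z_i\|^2\le qL$. Taking $c_{ij}$ copies of $(s_jx_i,y_i)$ gives $\Delta\le qL/N^2$. If $m\le k/2$, then $mp_{ij}\le1$, and so $c_{ij}\in\{0,1\}$. $\blacksquare$
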